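# GLOBAL log log(1/ε) SUBPROBLEM BOUNDS FOR SELF-CONCORDANT AND GEOMETRIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the approximating subproblems, each solved exactly, needed to solve a feasible convex program to accuracy $\epsilon$. Suppose the objective and the $p$ constraint functions are bounded in absolute value by $K\ge1$ on a compact convex domain. Suppose also that each is a self-concordant function plus a convex function retained in the subproblems. Then $O((p+1)\log\log(1/\epsilon)+(p+1)^4K)$ subproblems suffice from any point of the domain. No constraint qualification or growth condition is needed. Counted in evaluations, the first term is optimal up to a constant factor for deterministic methods. We also give a randomized reduction of any feasible geometric program with $n$ terms in $m$ bounded variables to an expected $\mathrm{poly}(m,n)\log\log(1/\epsilon)$ geometric programs with $O(m^4)$ terms. This count does not depend on the exponents, coefficients or variable bounds.

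## 1. Introduction

Many algorithms replace a constrained problem by a sequence of simpler ones, each built at the current estimate of a solution. Rosenberg [22] called this *recursive substitution*. Extending work of Han [12], he proved global convergence for convex programs with general, possibly nondifferentiable, convex subproblems. He gave no rate, and regarded rates as inherently local. He also raised the underlying practical question of how much is gained from subproblems that resemble the given problem more closely than quadratic programs do. His example was the approximation of a geometric program by one with fewer terms.

Superlinear rates for constrained problems have usually rested on regularity of the solution, as in Robinson [20]. Subproblems with quadratic constraints allow weaker hypotheses, but a constraint qualification and a growth condition remain, and the rate is local [2,9]. The global rates of Doikov and Nesterov [7] for higher order subproblems are sublinear, or linear under uniform convexity. Other rates depend on a Łojasiewicz exponent [26]. Interior point methods take cheaper steps, but their bounds are proportional to $\log(1/\epsilon)$ [19].

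Without constraints, more is known. Newton's method minimizes a self-concordant function $f$ in $O(1+f(x_0)-\min f+\log\log(1/\epsilon))$ steps, with an absolute constant [19]. There is a similar result when one explicit convex term is added [24]. These arguments use the curvature of the objective. They do not carry over to constraints, whose curvature is weighted by multipliers that may be tiny, nonunique or nonexistent.

We prove that a bound of the same kind nevertheless holds with constraints, when each constraint has its own second order approximation.

* Theorem 1 bounds the iterations of a one-point descent method for Rosenberg's exact penalty function, assuming a bounded initial level set. It applies to convex upper approximations whose error is of higher order than the Jensen gap.
* Corollary 1.1 gives the bound in the abstract, for self-concordant functions plus retained convex terms. It involves neither the dimension nor any measure of degeneracy.
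* Theorem 2 shows that deterministic methods need $(p-o(1))\log_2\log_2(1/\epsilon)$ evaluations on this class.
* Theorem 3 gives the reduction for feasible geometric programs over a box.

We know of no earlier uniform doubly logarithmic bound for either class of programs. Our upper bounds count exactly solved subproblems, as in the idealized algorithm of [22]. They do not count the work inside a subproblem.

Replacing a geometric program by simpler ones goes back to Duffin [8]. The interior point bounds of [5] grow with $\log(1/\epsilon)$ and with condition measures. For matrix scaling the dependence on the data can be removed [15]. Polyhedral approximation [4] leads to one linear program whose size grows with $n$ and $\log(1/\epsilon)$. Reductions to sparse subproblems are known for losses of polynomial growth [13], a class that excludes the exponential.

Our proofs measure progress one function at a time. The *slack* of a function is the amount by which it can be raised without making the current objective level unattainable. A small slack forces the approximation of that function to be accurate on the level set. Conversely, after a subproblem is solved, some slack must be comparable to the error of its own approximation. Thus some slack shrinks superlinearly, although different slacks may do so at different steps.

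Maximizing a coordinate over a level set appears in the max central path of [1], and counting progress index by index is familiar from [25]. Upper approximations are classical [16]. Our stabilization resembles that of level methods [14].

Section 2 describes the approximations and Section 3 the slacks. Section 4 contains the global rate theorem, and Section 5 the lower bound. Sections 6 and 7 treat geometric programs, and Section 8 records what remains open.

## 2. Approximating Subproblems

Consider convex program $\mathcal C$:

$$\text{minimize } f_0(x)\quad\text{subject to } f_k(x)\le0,\quad k=1,\dots,p,$$

where each $f_k:R^m\to R\cup\{+\infty\}$ is closed and convex. Write $P=p+1$, and let $v^*$ be the optimal value. An *$\epsilon$-solution* is a point $x$ with

$$f_0(x)\le v^*+\epsilon,\qquad \sum_{k=1}^p\max(0,f_k(x))\le\epsilon .$$

Coordinate vectors are written $e_k$, the vector of ones is $\mathbf 1$, and $\otimes$ closes a proof.

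For $x,y$ in the domain of $f_k$, the *Jensen gap* is

$$J_k(x,y)=\tfrac12f_k(x)+\tfrac12f_k(y)-f_k\big(\tfrac12(x+y)\big)\ge0 .$$

Let $r>1$ and $\mu>0$. We call $\bar f_k$ an *approximation of order $r$ with scale $\mu$* if, for each $y$ in the domain of $f_k$, the function $\bar f_k(\cdot,y)$ is closed and convex, majorizes $f_k$, and satisfies

$$\bar f_k(x,y)\le f_k(x)+\mu\big(J_k(x,y)/\mu\big)^r\quad\text{whenever }J_k(x,y)\le\mu. \tag{1}$$

In particular $\bar f_k(y,y)=f_k(y)$. The definition uses no derivative and no norm.

A closed convex function $\phi$ with open domain is *self-concordant* if it is $C^3$ there and each restriction $\varphi$ to a line satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$. Its Hessian may be singular.

**LEMMA 1.** Let $\phi$ be self-concordant and let $y$ lie in its domain. Put $\varphi(\alpha)=\phi(y+\alpha d)$ and $a=\langle d,\nabla^2\phi(y)d\rangle^{1/2}$. For $\alpha\ge0$ in the domain of $\varphi$ we have $\varphi''(\alpha)\ge a^2/(1+\alpha a)^2$. If $\alpha\ge0$ and $\alpha a<1$, then $\alpha$ is in that domain and $\varphi''(\alpha)\le a^2/(1-\alpha a)^2$.

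*Proof.* These are the standard consequences of $|((\varphi'')^{-1/2})'|\le1$; see Section 2.1 of [19]. $\otimes$

**LEMMA 2.** Let $f_k=\phi+\chi$, with $\phi$ self-concordant and $\chi$ closed and convex. With $d=x-y$ and $a$ as above, define

$$\bar f_k(x,y)=\phi(y)+\langle\nabla\phi(y),d\rangle+\tfrac12a^2+\tfrac23a^3+\chi(x)$$

if $a\le\frac12$, and $\bar f_k(x,y)=+\infty$ otherwise. This is an approximation of order $3/2$ with scale $\mu=18^{-3}$.

*Proof.* The function is closed and convex in $x$. For $a\le\frac12$, integrating the inequalities of Lemma 1 twice places $\phi(x)-\phi(y)-\langle\nabla\phi(y),d\rangle$ between

$$a-\ln(1+a)\ge\tfrac12a^2-\tfrac13a^3\qquad\text{and}\qquad -a-\ln(1-a)\le\tfrac12a^2+\tfrac23a^3 .$$

Hence $f_k(x)\le\bar f_k(x,y)\le f_k(x)+a^3$ for such $a$.

The Jensen gap of $\chi$ is nonnegative, so Lemma 1 also gives $J_k\ge a^2/(8(1+a)^2)$. If $J_k\le\mu$, this forces $a\le\frac12$ and then $a^2\le18J_k$. Thus $a^3\le\mu(J_k/\mu)^{3/2}$. $\otimes$

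When the retained terms $\chi$ are polyhedral, the subproblems below are second order cone programs.

Better approximations have higher order. For example, let $f_k(x)=\phi(Ax)$, with $\phi$ strongly convex and its $q$th derivative Lipschitz, $q\ge2$. The convex regularized Taylor majorant of [18] has error $O(\|Ad\|^{q+1})$, while $J_k$ is at least a multiple of $\|Ad\|^2$. Its order is therefore $(q+1)/2$.

## 3. Slacks of the Exact Penalty Function

Fix $\rho\ge1$. For $s=(s_0,\dots,s_p)$ put

$$\theta(x;s)=f_0(x)+s_0+\rho\sum_{k=1}^p\max(0,f_k(x)+s_k),\qquad \Psi(x;s)=\sum_{k=0}^p(f_k(x)+s_k).$$

Both functions are jointly convex and are nondecreasing in $s$. We omit $s$ when it is zero, so $\theta(x)$ is the exact penalty function of [22].

Let $S(t)=\{x\mid\theta(x)\le t\}$. Take a starting point $x_0$ such that $t_0=\theta(x_0)$ is finite and $S(t_0)$ is bounded. Then $\theta$ attains its minimum $\theta^*$ at some point $z$. Each $f_k$ is bounded below on the compact set $S(t_0)$, and the inequality $\theta\le t_0$ then bounds it above. Hence

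$$\Delta=\sup_{S(t_0)}\Psi-\min_{S(t_0)}\Psi$$

is finite. For $\theta^*\le t\le t_0$ let $\psi(t)=\min_{S(t)}\Psi$. As $t$ decreases, $\psi(t)$ does not decrease, and its total growth is at most $\Delta$.

Given $r$ and $\mu$, set

$$\delta=\tfrac13\,\mu\,(3P)^{-1/(r-1)} .$$

The *slack* of $f_k$ at level $t$ is

$$\sigma_k(t)=\sup\{s\ge0\mid\theta(x;se_k)\le t\text{ and }\Psi(x;se_k)\le\psi(t)+\delta\text{ for some }x\}.$$

Any such $x$ lies in $S(t)$, so $0\le\sigma_k(t)\le\delta$.

**LEMMA 3.** Let $\theta^*\le t'\le t\le t_0$.

i) If $x,y\in S(t)$ and $\Psi(x),\Psi(y)\le\psi(t)+\delta$, then $J_k(x,y)\le\sigma_k(t)$.

ii) $\sigma_k(t')\le\big(1+(\psi(t')-\psi(t))/\delta\big)\,\sigma_k(t)$.

iii) If $t\ge\theta^*+\epsilon$ with $\epsilon>0$, then $\delta/\sigma_k(t)\le1+\rho(\Delta+\delta)/\epsilon$.

*Proof.* Let $f=(f_0,\dots,f_p)$, and let $w$ be the midpoint of $x$ and $y$. Componentwise,

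$$f(w)+J_k(x,y)e_k\le\tfrac12(f(x)+f(y)).$$

Both $\theta$ and $\Psi$ are convex nondecreasing functions of the vector $f$. This gives i).

Next suppose that $\theta(x;se_k)\le t$ and $\Psi(x;se_k)\le\psi(t)+\delta+a$, where $s,a\ge0$. Let $x^\circ$ minimize $\Psi$ on $S(t)$. The convex combination of $(x,se_k)$ and $(x^\circ,0)$ with weight $\delta/(\delta+a)$ on the first pair shows that

$$\sigma_k(t)\ge s\delta/(\delta+a).$$

For ii), apply this to the pairs defining $\sigma_k(t')$, with $a=\psi(t')-\psi(t)$. For iii), take $x=z$, $s=\epsilon/\rho$ and $a=\Delta+s$. $\otimes$

## 4. The Global Rate Theorem

Let $\bar\theta(x,y)$ and $\bar\Psi(x,y)$ be obtained from $\theta(x)$ and $\Psi(x)$ by substituting $\bar f_k(x,y)$ for each $f_k(x)$.

**Algorithm $\mathcal B$.** For $i=0,1,2,\dots$, with $y=x_i$:

1) Minimize $\bar\Psi(x,y)$ subject to $\bar\theta(x,y)\le\theta(y)$. If the minimum is at most $\Psi(y)-\delta/2$, let $x_{i+1}$ be any solution.

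2) Otherwise minimize $\bar\theta(x,y)$ subject to $\bar\Psi(x,y)\le\Psi(y)+\delta$, and let $x_{i+1}$ be any solution.

We call these a *centering step* and a *descent step*. The point $y$ is feasible in both subproblems, and both may be restricted to the compact set $S(\theta(y))$. Thus both have solutions, and $\theta(x_{i+1})\le\theta(x_i)$.

In the next two lemmas each $\bar f_k$ has order $r$ and scale $\mu$. We write $t=\theta(y)$ and $t'=\theta(x_{i+1})$.

**LEMMA 4.** If a descent step is taken at $y$, then $\Psi(y)\le\psi(t)+\delta$.

*Proof.* Suppose not. Along the segment from $y$ to a minimizer of $\Psi$ on $S(t)$, the function $\Psi$ is continuous and nonincreasing. Choose $x$ on it with $\Psi(x)=\Psi(y)-\delta$, and let $w$ be the midpoint of $x$ and $y$. Since $\Psi(w)\ge\Psi(x)$, we have $\sum_kJ_k(x,y)\le\delta/2\le\mu$.

The difference $J_k(x,y)-J_k(w,y)$ is one quarter of the difference between the chord slopes of $\alpha\mapsto f_k(y+\alpha(x-y))$ on $[\frac12,1]$ and on $[\frac14,\frac12]$. It is therefore nonnegative. By (1),

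$$\bar f_k(w,y)\le f_k(w)+J_k(x,y)=\tfrac12(f_k(x)+f_k(y)).$$

Hence $\bar\theta(w,y)\le t$ and $\bar\Psi(w,y)\le\Psi(y)-\delta/2$. A centering step would then have been taken. $\otimes$

**LEMMA 5.** Suppose a descent step is taken, with $t'>\theta^*$ and $\psi(t')\le\psi(t)+\delta/2$. Then for some $k$,

$$\frac{\sigma_k(t')}{3\delta}\le\Big(\frac{\sigma_k(t)}{3\delta}\Big)^r .$$

*Proof.* Put $d_k=\mu(\sigma_k(t)/\mu)^r$ and $d=(d_0,\dots,d_p)$. By the choice of $\delta$, the assertion says that $\sigma_k(t')\le3Pd_k$ for some $k$. Suppose this fails. Then for every $k$ there is a point $x^k$ with

$$\theta(x^k;3Pd_ke_k)\le t',\qquad\Psi(x^k;3Pd_ke_k)\le\psi(t')+\delta .$$

Let $x^\circ$ minimize $\Psi$ on $S(t')$, and choose $\nu\in(0,\frac23]$ with $\nu\Delta\le\delta/6$. Give weight $1/(3P)$ to each pair $(x^k,3Pd_ke_k)$, weight $\nu$ to $(z,0)$, and weight $\frac23-\nu$ to $(x^\circ,0)$. The resulting convex combination has the form $(\bar x,d)$, and

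$$\theta(\bar x;d)\le t'-\nu(t'-\theta^*)<t',$$

$$\Psi(\bar x;d)\le\psi(t')+\delta/3+\nu\Delta\le\psi(t)+\delta .$$

These inequalities and Lemma 4 allow us to apply Lemma 3 i) to $\bar x$ and $y$. Thus $J_k(\bar x,y)\le\sigma_k(t)\le\mu$, and (1) gives $\bar f_k(\bar x,y)\le f_k(\bar x)+d_k$ for every $k$. Consequently

$$\bar\Psi(\bar x,y)\le\Psi(y)+\delta,\qquad \bar\theta(\bar x,y)<t'\le\bar\theta(x_{i+1},y).$$

This contradicts the optimality of $x_{i+1}$. $\otimes$

**THEOREM 1.** Suppose $\theta(x_0)$ is finite, $S(\theta(x_0))$ is bounded, and each $\bar f_k$ is an approximation of order $r$ with scale $\mu$. Let $\epsilon>0$. Then Algorithm $\mathcal B$ has $\theta(x_N)<\theta^*+\epsilon$ whenever

$$N>\frac{3P}{\ln r}\left[\ln\ln\Big(3+\frac{3\rho(\Delta+\delta)}{\epsilon}\Big)+\frac\Delta\delta\right]+\frac{8\Delta}\delta .$$

*Proof.* Suppose $\theta(x_N)\ge\theta^*+\epsilon$, and consider the first $N$ steps. Put

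$$\ell_k(t)=\ln\frac{3\delta}{\sigma_k(t)},\qquad \Lambda=\ln\Big(3+\frac{3\rho(\Delta+\delta)}\epsilon\Big).$$

At every level visited, $1\le\ell_k\le\Lambda$ by Lemma 3 iii). Define

$$\Phi(t)=\sum_{k=0}^p\big(\ln\ell_k(t)+\psi(t)/\delta\big).$$

Consider a step from $t$ to $t'$, and let $a=\psi(t')-\psi(t)\ge0$. Lemma 3 ii) gives $\ell_k(t')\ge\ell_k(t)-a/\delta$. The logarithm is increasing and 1-Lipschitz on $[1,\infty)$, so no summand of $\Phi$ decreases.

In a descent step with $a\le\delta/2$, Lemma 5 gives $\ell_k(t')\ge r\ell_k(t)$ for some $k$. Then $\Phi$ grows by at least $\ln r$. The total growth of $\Phi$ is at most $P(\ln\Lambda+\Delta/\delta)$, and at most $2\Delta/\delta$ steps have $a>\delta/2$. The number $N_2$ of descent steps therefore satisfies

$$N_2\le\frac P{\ln r}\Big(\ln\Lambda+\frac\Delta\delta\Big)+\frac{2\Delta}\delta .$$

A centering step lowers $\Psi$ by at least $\delta/2$, and a descent step raises it by at most $\delta$. Hence there are at most $2N_2+2\Delta/\delta$ centering steps. Thus $N\le3N_2+2\Delta/\delta$, contrary to the hypothesis on $N$. $\otimes$

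The factor $1/\ln r$ shows what a closer approximation gains in this bound. The penalty parameter appears explicitly only under a double logarithm, so we can make it large enough to dispense with Lagrange multipliers.

**COROLLARY 1.1.** Suppose $\mathcal C$ is feasible, the domain $X$ of $f_0$ is compact, and $|f_k|\le K$ on $X$ for all $k$, where $K\ge1$. Suppose each $f_k$ has the form in Lemma 2, and use the approximations given there. Let $0<\epsilon\le1/16$, $\rho=1+2K/\epsilon$ and $x_0\in X$. Then $x_N$ is an $\epsilon$-solution whenever

$$N\ge3P\log_{3/2}\ln(1/\epsilon)+CP^4K,$$

where $C$ is an absolute constant. Each iteration evaluates the self-concordant parts, with two derivatives, at one point and solves at most two subproblems.

*Proof.* Here $\Delta\le2PK$, $1/\delta=O(P^2)$ and $\ln\Lambda\le\ln\ln(1/\epsilon)+O(PK)$. Theorem 1 gives $\theta(x_N)\le\theta^*+\epsilon\le v^*+\epsilon$. Therefore $f_0(x_N)\le v^*+\epsilon$, and

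$$\rho\sum_{k=1}^p\max(0,f_k(x_N))\le2K+\epsilon=\rho\epsilon .\qquad\otimes$$

## 5. A Lower Bound

One might hope to refine all $p$ constraints simultaneously. We show that a deterministic method can be forced to refine them in turn. A doubly logarithmic lower bound for one function is classical [3,17]. Our construction links $p$ copies of the one-dimensional argument, so that the last digits of each solution determine where the next function must be examined.

An *evaluation* at a point returns the values and all derivatives of $f_1,\dots,f_p$ there. The method knows $f_0$ completely, and its other computations are unrestricted.

**THEOREM 2.** For all integers $p,T\ge1$ there are a polyhedral function $f_0$ on a box in $R^{2p}$ and a number $\epsilon>0$ with

$$\log_2\log_2(1/\epsilon)\le T+\log_2p+\log_2\log_2(4pT)+O(1)$$

such that the following holds. Every deterministic method using at most $pT$ evaluations fails to return an $\epsilon$-solution of some strictly feasible program with objective $f_0$, self-concordant constraint functions, and $|f_k|\le2$ on the box. Hence, for fixed $p$, at least $(p-o(1))\log_2\log_2(1/\epsilon)$ evaluations are necessary as $\epsilon\to0$.

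*Proof.* Fix a $C^\infty$ function $B$ with compact support in $(-1,1)$ and $B(v)=v$ for $|v|\le\frac12$. Choose a power of two $c\le\frac14$ with $c|B''|\le\frac14$ and $c|B'''|\le\frac14$ everywhere. Let $M$ be the least power of two exceeding $pT$, and put

$$\lambda_0=\frac1{2M},\quad\lambda_{i+1}=c\lambda_i^2,\quad\eta=\frac{\lambda_{T+1}}M,\quad\gamma=\frac{\eta^2}{16},\quad\epsilon=\frac{\gamma^p\eta^3}{20}.$$

Then $\log(1/\epsilon)=O(p2^T\log(2M))$, as required.

*The programs.* Let $G$ be the set of multiples of $\eta$ in $[0,1]$. Define $b:G\to(0,1)$ by

$$b(j\eta)=\big((j\bmod M)+\tfrac12\big)/M .$$

Assign to $v\in G^p$ the cost $\sum_{k=1}^p\gamma^k\big(\frac12v_k^2-2b(v_{k-1})v_k\big)$, where $v_0=0$. For $u\in[0,1]^p$, let $g(u)$ be the least expected cost of a probability distribution on $G^p$ with mean $u$. This function is convex and polyhedral. On the box $[0,1]^p\times[-1,1]^p$ put

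$$f_0(u,w)=g(u)+\sum_k\gamma^kw_k .$$

The constraint functions are

$$f_k(u,w)=\phi_k(u_k)-w_k,\qquad \phi_k(v)=\tfrac12v^2+\pi_k(v).$$

Each $\pi_k$ will be smooth, with compact support in $(0,1)$ and $|\pi_k''|,|\pi_k'''|\le\frac12$. It follows that $\phi_k$ is self-concordant and that $0\le\phi_k\le\frac34$ on $[0,1]$. The program is then strictly feasible, and $|f_k|\le2$ on the box for $k=0,\dots,p$.

We will arrange that some $u^*\in G^p$, with $u_0^*=0$, satisfies

$$2u_k^*+\pi_k'(u_k^*)=2b(u_{k-1}^*),\qquad k=1,\dots,p. \tag{2}$$

We claim that every $\epsilon$-solution then has $\|u-u^*\|_\infty<\eta/2$.

Let $F(u)=g(u)+\sum_k\gamma^k\phi_k(u_k)$, whose minimum is $v^*$. Bound each $\phi_k$ below by its tangent at $u_k^*$, and bound $g(u^*)$ above by the cost of $u^*$. With the expectation taken over a distribution attaining $g(u)$, equation (2) gives

$$F(u)-F(u^*)\ge E\sum_k\gamma^k\Big[\tfrac12(v_k-u_k^*)^2+2\big(b(u_{k-1}^*)-b(v_{k-1})\big)v_k\Big].$$

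The sum vanishes at $v=u^*$. If $v$ first differs from $u^*$ in coordinate $k$, the earlier brackets vanish, the $k$th is at least $\eta^2/2$, and the later ones are at least $-2$. The sum is then at least $\gamma^k(\eta^2/2-4\gamma)\ge\gamma^p\eta^2/4$. The probability that $v\ne u^*$ is at least $\|u-u^*\|_\infty$, so

$$F(u)-F(u^*)\ge\tfrac14\gamma^p\eta^2\|u-u^*\|_\infty .$$

An $\epsilon$-solution has $F(u)\le v^*+2\epsilon$, and the claim follows.

*The adversary.* We may suppose that exactly $pT$ evaluations are made. Divide them into $p$ consecutive groups of $T$. Initially every $\pi_k$ is zero, and $\pi_k$ is constructed during group $k$.

During that group we maintain an interval $I=(\zeta-\lambda_i,\zeta+\lambda_i)$ with two properties:

* $I$ contains the $u_k$-coordinate of no earlier evaluation point;
* on $I$, the derivative $\pi_k'$ equals the constant $2b(u_{k-1}^*)-2\zeta$.

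We start with $i=0$ and $\zeta=b(u_{k-1}^*)$. For $k=1$ both properties are immediate. For later $k$ the first is arranged below.

A *shift by $d$*, where $|d|\le\lambda_{i+1}$, subtracts $2d\lambda_iB((v-\zeta)/\lambda_i)$ from $\pi_k(v)$. It changes no earlier answer. It preserves the bounds on $\pi_k''$ and $\pi_k'''$, since both previously vanished on $I$. After the shift, $\pi_k'=2b(u_{k-1}^*)-2(\zeta+d)$ on the middle half of $I$.

When an evaluation is requested, its $u_k$-coordinate misses one of the intervals $(\zeta-2\lambda_{i+1},\zeta)$ and $(\zeta,\zeta+2\lambda_{i+1})$. Both lie in the middle half of $I$. We shift by the corresponding $d=\pm\lambda_{i+1}$, take that interval as the new $I$, and then answer. Both properties persist.

After $T$ evaluations, $\zeta$ is a multiple of $\lambda_T$ and hence of $M\eta$. Make one further shift by $j\eta$, where $0\le j<M$, and put $u_k^*=\zeta+j\eta$. Then (2) holds for this $k$, and $b(u_k^*)$ is the center of $(j/M,(j+1)/M)$. Fewer than $M$ evaluations have been made. If $k<p$, we can therefore choose $j$ so that this interval contains none of their $u_{k+1}$-coordinates. This starts the next group.

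If $k=p$, the choices $j=0$ and $j=1$ give two programs consistent with all answers. Their values of $u_p^*$ differ by $\eta$. By the claim, they have no common $\epsilon$-solution. $\otimes$

## 6. Geometric Programs: Part 1

In logarithmic variables, a geometric program has the form

$$\text{minimize } g_0(x)\quad\text{subject to } g_k(x)\le1\ \ (k=1,\dots,p),\quad x\in X,$$

$$g_k(x)=\sum_{j\in I_k}c_j(x),\qquad c_j(x)=\exp(\langle a_j,x\rangle+b_j).$$

The nonempty sets $I_0,\dots,I_p$ partition $\{1,\dots,n\}$, where $n\ge2$. We take $X\subset R^m$ to be a compact box of any size.

Applying Corollary 1.1 would introduce constants that depend on the data and on $X$. We instead use a slack for each term. The subproblems will be geometric programs whose size, and hence degree of difficulty, is bounded in terms of $m$ alone. A subproblem solver is assumed to return a solution, together with Lagrange multipliers when they exist.

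For $\rho>0$ and $s\in R^n$ define

$$g_k(x;s)=\sum_{j\in I_k}e^{s_j}c_j(x),$$

$$H(x;s)=g_0(x;s)+\rho\max\big(1,g_1(x;s),\dots,g_p(x;s)\big),\qquad V(s)=\min_{x\in X}H(x;s).$$

The function $H$ is jointly convex and nondecreasing in $s$. Hence $V$ is convex and nondecreasing.

Let $w_*=1/(96n)$. A *state* consists of a point $y\in X$, a set $L$ of *located* terms, and widths $0<w_j\le w_*$, with $w_j=w_*$ for $j\notin L$. It determines tolerances $\eta_j=3w_j^3$ and a polytope

$$Y=\{x\in X\mid |\langle a_j,x-y\rangle|\le w_j\text{ for }j\in L\}.$$

This section shows how to minimize over $Y$ to within these tolerances.

**LEMMA 6.** Let a finite convex function have compact level sets on a closed convex set $Z\subset R^d$. Let $n'\ge2$ closed convex constraints have a common point in $Z$. The *solution* of a subfamily of constraints is the lexicographically least minimizer over the points of $Z$ satisfying that subfamily. A randomized procedure finds a subfamily of at most $6d^2$ constraints whose solution satisfies all $n'$. It solves an expected $O(d\ln n')$ subfamilies of at most that size, and tests each solution against every constraint.

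*Proof.* This is Clarkson's reweighting algorithm [6], in the form for LP-type problems [10]. The combinatorial dimension is at most $d$ by Helly's theorem. $\otimes$

**LEMMA 7.** Given a state and $s\in R^n$, we can compute $x\in Y$ with

$$H(x;s)\le\min_{x'\in Y}H(x';s+\eta).$$

This takes an expected $O(m^2n^2\ln^2n)$ geometric programs, each with $m+2$ variables and $O(m^4)$ terms. The expected number of other real operations is polynomial in $m$ and $n$.

*Proof.* Absorb $e^{s_j}$ into $c_j$, so that $s=0$.

*Located terms.* We match moments, as in Tchakaloff's theorem [23]. The vectors $\xi_j=(1,a_j,a_ja_j^t,w_j^3)$ lie in a space of dimension $D=\frac12(m+1)(m+2)+1$. For each $k$, Carathéodory's elimination procedure gives weights $\hat c_j\ge0$, at most $D$ of them nonzero, with

$$\sum_{j\in I_k\cap L}\hat c_j\xi_j=\sum_{j\in I_k\cap L}c_j(y)\xi_j .$$

Put

$$E_k=\sum_{j\in I_k\cap L}c_j(y)w_j^3,\qquad M_k(x)=\tfrac12E_k+\sum_{j\in I_k\cap L}\hat c_je^{\langle a_j,x-y\rangle}.$$

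The original and reweighted sums have the same second order Taylor polynomial at $y$. For $|u|\le1$ we have $|e^u-1-u-u^2/2|\le|u|^3/4$, so on $Y$ each sum is within $E_k/4$ of that polynomial. Also $c_j(y)\le3c_j(x)$ for $x\in Y$ and $j\in L$. Therefore

$$\sum_{j\in I_k\cap L}c_j(x)\le M_k(x)\le\sum_{j\in I_k\cap L}e^{\eta_j}c_j(x),\qquad x\in Y. \tag{3}$$

*The other terms.* Let $\underline\tau$ be the minimum over $X$ of the logarithm of one term of $g_0$. For a vector $\beta=(\beta_j)_{j\notin L}$, consider the geometric program $\mathcal G(\beta)$:

$$\begin{aligned}\text{minimize }\ &e^{\tau_0}+\rho e^{\tau_1}\\ \text{subject to }\ &x\in Y,\quad\tau_0\ge\underline\tau,\quad\tau_1\ge0,\\ &\ln\big(M_k(x)+e^{-\beta_j}c_j(x)\big)\le\tau_{\min(k,1)},\qquad j\in I_k\setminus L,\ \ k=0,\dots,p.\end{aligned}$$

If $I_k\subset L$, use the single constraint $\ln M_k(x)\le\tau_{\min(k,1)}$ for that $k$. Let $W(\beta)$ be the optimal value.

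The constraints are smooth and jointly convex in $(x,\tau,\beta)$, so $W$ is convex. The nonaffine constraints hold strictly when $\tau$ is large, so multipliers exist (Theorem 28.2 of [21]). The $\beta$-gradient of the Lagrangian at a solution is then a subgradient of $W$.

Call $\beta$ *admissible* if $\sum_{j\in I_k\setminus L}e^{\beta_j}\le1$ for every $k$. In that case the sum of the $c_j$ over $I_k\setminus L$ is at most the largest of the corresponding $e^{-\beta_j}c_j$. By (3), every solution of $\mathcal G(\beta)$ then has

$$H(x;0)\le W(\beta). \tag{4}$$

Let $x^*$ minimize $H(\cdot\,;\eta)$ on $Y$, and put $\eta_*=3w_*^3$. For $j\in I_k\setminus L$ let $\pi_j=c_j(x^*)/\sum_{i\in I_k\setminus L}c_i(x^*)$. Consider the cube $Q$ given by

$$-\eta_*\le\beta_j-\ln\Big(\pi_j+\frac{\eta_*}{2n}\Big)\le-\frac{\eta_*}2,\qquad j\notin L .$$

Its points are admissible, since $(1+\eta_*/2)e^{-\eta_*/2}\le1$. They also satisfy $e^{-\beta_j}\pi_j\le e^{\eta_*}$. Substituting $x^*$ in $\mathcal G(\beta)$ and using (3) gives

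$$W(\beta)\le H(x^*;\eta)\qquad\text{for all }\beta\in Q. \tag{5}$$

The cube $Q$ has side $\eta_*/2$. It lies in the known cube with coordinates in $[-1-\ln(2n/\eta_*),0]$. Run the central cut ellipsoid method [11] from a ball circumscribing the latter cube. At an inadmissible center, cut with the gradient of a violated admissibility constraint. At an admissible center, solve $\mathcal G(\beta)$ and cut with a subgradient of $W$, stopping if it is zero. In dimension one this is bisection, and in dimension zero one solve suffices.

Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. Within $O(n^2\ln n)$ steps we therefore either find a minimizer of $W$ or cut off a point $\beta'\in Q$. Only a subgradient cut can remove $\beta'$, and its center has $W(\beta)\le W(\beta')$. By (4) and (5), the solution obtained at the best admissible center has the required property.

*Small subproblems.* Apply Lemma 6 to each $\mathcal G(\beta)$, with $d=m+2$ and with $Z$ defined by $x\in X$ and the two lower bounds on $\tau$. There are at most $3n$ other constraints, each having at most $D+2$ terms. The lexicographic solution of a subfamily is found from at most $m+3$ geometric programs with $O(m^4)$ terms. Multipliers for the final subfamily, extended by zeros, are multipliers for $\mathcal G(\beta)$. Each $\mathcal G(\beta)$ thus costs an expected $O(m^2\ln n)$ small programs. $\otimes$

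## 7. Geometric Programs: Part 2

Lemma 7 treats a term more accurately when its width is smaller. The next algorithm finds one width to reduce in each stage.

**Algorithm $\mathcal D$.** Start with any $y\in X$, with $L$ empty and all $w_j=w_*$. Repeat the following stage.

1) For each $j$, apply Lemma 7 with $s^j=n\eta_je_j-\eta$ to obtain $x^j$. Let $t_j=H(x^j;s^j)$, and choose $l$ maximizing $t_l$.

2) Let $\bar x=\frac1n\sum_jx^j$. Replace $y$ by $\bar x$ if $H(\bar x;0)<H(y;0)$.

3) If $n\eta_l\le\epsilon$, stop. Otherwise add $l$ to $L$ and replace $w_l$ by $4\sqrt{n\eta_l}$.

**LEMMA 8.** Let $0<\epsilon\le1/16$. For every $\rho>0$, Algorithm $\mathcal D$ stops within $1+n\lceil\log_{3/2}\log_2(1/\epsilon)\rceil$ stages, at a point with $H(y;0)\le V(\epsilon\mathbf 1)$.

*Proof.* An update raises $48nw_l$ to the power $3/2$. After $i$ updates of this index,

$$n\eta_l\le48nw_l=2^{-(3/2)^i}.$$

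This bounds the number of stages.

The value $H(y;0)$ never increases. If it ever equals $V(0)$, the conclusion holds. Suppose then that it always exceeds $V(0)$. We prove by induction that

$$|\langle a_j,x-x'\rangle|\le w_j\quad\text{for }j\in L\text{ and }x,x'\in S, \tag{6}$$

where $S=\{x\in X\mid H(x;0)\le H(y;0)\}$. Initially there is nothing to prove.

Let $t$ and $t'$ be the values of $H(y;0)$ before and after a stage. By (6), $S\subset Y$ at the start of the stage. If $V(n\eta_je_j)\le t$, the minimum defining this value is attained in $S$, and Lemma 7 gives $t_j\le V(n\eta_je_j)$. In every case, therefore, $\min(t,t_j)\le V(n\eta_je_j)$.

The vectors $s^j$ have mean zero, so convexity gives $H(\bar x;0)\le t_l$. Hence

$$t'\le\min(t,t_l)\le V(n\eta_le_l). \tag{7}$$

If the algorithm stops, (7) is the desired inequality by monotonicity of $V$.

Otherwise take $x,x'\in X$ with $H(x;0),H(x';0)\le t'$. Let $x''$ be their midpoint, and put $u=\langle a_l,x-x'\rangle$. Every term is convex, and

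$$c_l(x'')\cosh(u/2)=\tfrac12\big(c_l(x)+c_l(x')\big).$$

Since $H$ is a convex nondecreasing function of the values of the terms, $H(x'';\lambda e_l)\le t'$ for $\lambda=\ln\cosh(u/2)$. Thus $V(\lambda e_l)\le t'$.

The convex function $\alpha\mapsto V(\alpha e_l)$ is below $t'$ at zero. By (7) it is at least $t'$ at $n\eta_l$, so it exceeds $t'$ beyond that point. Hence $\lambda\le n\eta_l\le1$, and

$$u^2/8\le\cosh(u/2)-1\le e^{n\eta_l}-1\le2n\eta_l .$$

This proves (6) for $l$ with its new width. For the other indices (6) persists because $S$ has not grown. $\otimes$

**THEOREM 3.** Let $0<\epsilon\le1/16$. Consider any feasible geometric program with $n\ge2$ terms in $m$ variables over a compact box, with optimal value $v^*$. There is a randomized algorithm that always returns a point $y\in X$ with

$$g_0(y)\le e^\epsilon v^*,\qquad g_k(y)\le e^\epsilon,\quad k=1,\dots,p .$$

It calls an exact solver, supplying solutions and multipliers, on an expected

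$$O\big(m^2n^4\ln^2n\cdot\ln\ln(1/\epsilon)\big)$$

geometric programs, each with $m+2$ variables and $O(m^4)$ terms. Its other work is an expected $\mathrm{poly}(m,n)\ln\ln(1/\epsilon)$ real arithmetic operations, comparisons, exponentials and logarithms. All implied constants are absolute.

*Proof.* Put $\epsilon'=\epsilon/2$ and

$$\rho=\frac1{\epsilon'}\sum_{j\in I_0}\max_Xc_j\ \ge\ \frac{v^*}{\epsilon'} .$$

Multiply every term by $e^{-\epsilon'}$, and run Algorithm $\mathcal D$ on the resulting data with accuracy $\epsilon'$. The perturbation $\epsilon'\mathbf 1$ restores the original data, so $V(\epsilon'\mathbf 1)\le v^*+\rho$. In terms of the original functions, Lemma 8 gives

$$e^{-\epsilon'}g_0(y)+\rho\max\big(1,e^{-\epsilon'}g_1(y),\dots,e^{-\epsilon'}g_p(y)\big)\le v^*+\rho .$$

It follows that $g_0(y)\le e^{\epsilon'}v^*$, and that $g_k(y)\le e^{\epsilon'}(1+\epsilon')\le e^\epsilon$ for $k\ge1$. Each stage uses Lemma 7 $n$ times, so the counts follow from Lemmas 7 and 8. $\otimes$

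## 8. Concluding Remarks

For a fixed penalty parameter, Theorem 1 implies that $\theta(x_i)-\theta^*$ converges with R-order at least $r^{1/(3P)}$, however degenerate the solution set may be. For the programs of Corollary 1.1 with $p\ge1$ and fixed $K\ge2$, the deterministic evaluation complexity is of order $p\log\log(1/\epsilon)$ as $\epsilon\to0$. The leading constants in our upper and lower bounds do not match, and we have not extended the lower bound to randomized methods.

The additive term in Corollary 1.1 and the polynomial in Theorem 3 are large, and we do not claim that either is sharp. In particular, we do not know whether the number of small geometric programs can be made polylogarithmic in $n$ while remaining doubly logarithmic in the accuracy.

Both upper bounds need each constraint to keep its own curvature in the subproblem. Linearizing a quadratic constraint produces an error proportional to its Jensen gap, which is the case $r=1$ excluded above. We leave open whether subproblems with linearized constraints can achieve a uniform bound that is polynomial in $p$ and doubly logarithmic in $1/\epsilon$.

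## REFERENCES

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, "Interior Point Methods Are Not Worse than Simplex," Proc. 63rd FOCS, 2022.

[2] M. Anitescu, "A Superlinearly Convergent Sequential Quadratically Constrained Quadratic Programming Algorithm for Degenerate Nonlinear Programming," SIAM J. Optim., 12, 2002.

[3] Y. Arjevani, O. Shamir and R. Shiff, "Oracle Complexity of Second-Order Methods for Smooth Convex Optimization," Mathematical Programming, 178, 2019.

[4] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," Math. Oper. Res., 26, 2001.

[5] P. Bürgisser, Y. Li, H. Nieuwboer and M. Walter, "Interior-Point Methods for Unconstrained Geometric Programming and Scaling Problems," arXiv:2008.12110, 2020.

[6] K. L. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," J. ACM, 42, 1995.

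[7] N. Doikov and Yu. Nesterov, "High-Order Optimization Methods for Fully Composite Problems," SIAM J. Optim., 32, 2022.

[8] R. J. Duffin, "Linearizing Geometric Programs," SIAM Review, 12, 1970.

[9] M. Fukushima, Z.-Q. Luo and P. Tseng, "A Sequential Quadratically Constrained Quadratic Programming Method for Differentiable Convex Minimization," SIAM J. Optim., 13, 2003.

[10] B. Gärtner and E. Welzl, "Linear Programming: Randomization and Abstract Frameworks," Proc. STACS, 1996.

[11] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] S. P. Han, "A Globally Convergent Method for Nonlinear Programming," J. Optim. Theory Appl., 22, 1977.

[13] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford, "Sparsifying Generalized Linear Models," arXiv:2311.18145, 2023.

[14] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, "New Variants of Bundle Methods," Mathematical Programming, 69, 1995.

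[15] N. Linial, A. Samorodnitsky and A. Wigderson, "A Deterministic Strongly Polynomial Algorithm for Matrix Scaling and Approximate Permanents," Combinatorica, 20, 2000.

[16] B. R. Marks and G. P. Wright, "A General Inner Approximation Algorithm for Nonconvex Mathematical Programs," Operations Research, 26, 1978.

[17] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] Yu. Nesterov, "Implementable Tensor Methods in Unconstrained Convex Optimization," Mathematical Programming, 186, 2021.

[19] Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

[20] S. M. Robinson, "Perturbed Kuhn-Tucker Points and Rates of Convergence for a Class of Nonlinear-Programming Algorithms," Mathematical Programming, 7, 1974.

[21] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

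[22] E. Rosenberg, "Globally Convergent Algorithms for Convex Programming," Technical Report SOL 79-1, Stanford University, 1979.

[23] V. Tchakaloff, "Formules de cubatures mécaniques à coefficients non négatifs," Bull. Sci. Math., 81, 1957.

[24] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, "Composite Self-Concordant Minimization," J. Mach. Learn. Res., 16, 2015.

[25] S. A. Vavasis and Y. Ye, "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix," Mathematical Programming, 74, 1996.

[26] P. Yu, T. K. Pong and Z. Lu, "Convergence Rate Analysis of a Sequential Convex Programming Method with Line Search for a Class of Constrained Difference-of-Convex Optimization Problems," arXiv:2001.06998, 2020.
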